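# Faithful Relational Reasoning from a Single Polygon: A Short Proof for Convex Coordinate-wise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings represent relations as regions, and rules as inclusions between compositions of these regions. Charpenay & Schockaert (2026) proved that convex coordinate-wise regions can capture exactly the consequences of a base of closed path rules up to any given depth, if the encoder and decoder may use different regions. Their proof tracks small perturbations through compositions of polygons. We give a short, self-contained proof which needs no perturbations. It rests on one explicit polygon which, viewed as a binary relation, admits exactly one path between two given numbers. We also obtain a short proof of their companion result for models whose encoder and decoder coincide.

## 1. Introduction

A knowledge graph embedding can stand in for a rule base only if it supports the intended inferences and no others. Whether this is achievable depends on the shapes that represent relations. For efficiency, many models use products of convex planar regions, one for each coordinate (Pavlovic & Sallinger, 2023; Charpenay & Schockaert, 2024). Convexity is an obstacle here, since a region that contains the intended pairs also contains everything between them, and these extra pairs may combine into unintended inferences.

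The main expressivity theorem of Charpenay & Schockaert (2026, Proposition 5.1) says that this obstacle can always be overcome for bounded reasoning with closed path rules, using separate encoder and decoder regions. Their Proposition 5.4 gives conditions under which one family of regions suffices. The proof of the first result, which is the only one we know of, involves eighteen auxiliary statements and three nested small parameters. The second requires eleven further lemmas and an earlier construction with octagons.

This paper reproves both results in full generality:

- We show, from two inequalities, that a certain polygon admits a unique path between two given numbers.
- We derive the main theorem by distributing the vertices of this polygon among the relations. The whole proof consists of one lemma and its application (Appendices A and B).
- We derive the second result by deleting extreme points from convex sets, without relying on octagons (Appendix C).

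## 2. Background

**Rules.** Let $\mathcal R$ be a finite set of relations. A *word* is a non-empty sequence $v=s_1\cdots s_l$ of relations, with length $|v|=l$. The *closed path rule* $v\subseteq s$, with body $v$ and head $s$, stands for
$$s_1(X_0,X_1)\wedge\dots\wedge s_l(X_{l-1},X_l)\to s(X_0,X_l).$$
A *rule base* $\mathcal P$ is a finite set of such rules. (Finiteness is implicit in Charpenay & Schockaert (2026), who use it at the start of Appendices D and E.1.) It is *acyclic* if $\mathcal R$ can be ordered so that the head of each rule comes after all relations in its body.

Entailment amounts to rewriting. We have $\mathcal P\models v\subseteq s$ iff $v$ is obtained from $s$ by repeatedly replacing the head of a rule by its body, and $\mathcal P\models_m v\subseteq s$ iff at most $m$ replacements suffice. We write
$$L_s=\{v\mid \mathcal P\models v\subseteq s\},\qquad L_s^m=\{v\mid \mathcal P\models_m v\subseteq s\}.$$
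Both sets contain $s$. The set $L^m_s$ is always finite, and $L_s$ is finite when $\mathcal P$ is acyclic.

**Regions.** The composition of $A,B\subseteq\mathbb R^n\times\mathbb R^n$ is
$$A\diamond B=\{(x,z)\mid \exists y\,.\,(x,y)\in A,\ (y,z)\in B\}.$$
We write $\mathrm{CH}$ for the convex hull. A *polygon* is the convex hull of finitely many points in $\mathbb R^2$, so it may be a segment or a point. Composition preserves convexity, and takes polygons to polygons, because $A\diamond B$ is a projection of the convex set (or polytope) of admissible triples $(x,y,z)$.

**Embeddings.** A *relation embedding* $\eta$ assigns a region $\eta(r)\subseteq\mathbb R^n\times\mathbb R^n$ to each relation. We extend every such assignment to words by $\eta(s_1\cdots s_l)=\eta(s_1)\diamond\dots\diamond\eta(s_l)$. A pair $(\eta,\eta')$, consisting of an encoder and a decoder, *captures* $v\subseteq s$ if $\eta(v)\subseteq\eta'(s)$. It *faithfully captures* $\mathcal P$ if this holds precisely when $v\in L_s$, and it does so *up to depth $m$* if this holds precisely when $v\in L^m_s$. The pair is *accordant* if $\eta=\eta'$.

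The embedding $\eta$ is *convex coordinate-wise* if there are convex sets $\eta_c(r)\subseteq\mathbb R^2$ such that $(x,y)\in\eta(r)$ iff $(x_c,y_c)\in\eta_c(r)$ for every coordinate $c$. Intermediate points can then be chosen independently in each coordinate, so $\eta(v)$ is the product of the sets $\eta_c(v)$.

In each coordinate that we construct, all encoder regions share a point $(p,p)$. No factor $\eta_c(v)$ is then empty, and therefore
$$\eta(v)\subseteq\eta'(s)\quad\Longleftrightarrow\quad \eta_c(v)\subseteq\eta'_c(s)\ \text{ for every }c.\tag{1}$$

## 3. Capturing Bounded Reasoning

The main theorem places no restriction on the rules, which may in particular be cyclic.

**Proposition 3.1** (Charpenay & Schockaert, 2026, Proposition 5.1). *For every rule base $\mathcal P$ and every $m\in\mathbb N$, some pair $(\eta,\eta')$ of convex coordinate-wise embeddings faithfully captures $\mathcal P$ up to depth $m$. All planar regions can be taken to be polygons.*

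The task is to separate a word $w=r_1\cdots r_k$ from all other words, in a way that survives taking convex hulls. We use a polygon $K\subseteq[0,a_k]^2$ in which there is only one path $0=a_0,a_1,\dots,a_k$ from $0$ to $a_k$. Each step $(a_{i-1},a_i)$ is a vertex of $K$, so we can give it to the relation $r_i$ and withhold it from the others. Then $w$ is the only word whose region contains $(0,a_k)$. As this point is a corner of the square, it is not a convex combination of points contributed by other words.

**Example 3.2.** *For $w=rsr$, take the triangle and segment*
$$\eta_w(r)=\mathrm{CH}\{(\tfrac18,\tfrac18),(0,1),(9,49)\},\qquad \eta_w(s)=\mathrm{CH}\{(\tfrac18,\tfrac18),(1,9)\}.$$
*Starting from $0$, two steps lead to at most $9$. Four steps would lead beyond $56$, outside the square $[0,49]^2$. Three steps lead to $49$ only along $0,1,9,49$, which spells $rsr$.*

The proof uses nothing about the sets $L_s^m$ except a bound $N$ on the length of their words. It produces $1+|\mathcal R|+\dots+|\mathcal R|^N$ coordinates, and an encoder that depends only on $\mathcal R$ and $N$.

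## 4. Capturing Rule Bases with Accordant Embeddings

Some acyclic rule bases have no faithful accordant embedding of the kind considered here (Charpenay & Schockaert, 2026, Proposition 4.2). The following conditions, taken from the same paper, are sufficient.

**Definition 4.1.** *A relation $r$ is* regular *if, for every $v\in L_r\setminus\{r\}$, the letters of $v$ are distinct from each other and from $r$. A weighting $\omega:\mathcal R\to\mathbb N\setminus\{0\}$, extended additively to words,* balances *$r$ if $\omega(v)=\omega(r)$ for all $v\in L_r$.*

Let $D_t$ be the set of relations other than $t$ that occur in words of $L_t$.

**Proposition 4.2** (Charpenay & Schockaert, 2026, Proposition 5.4). *Let $\mathcal P$ be an acyclic rule base. Suppose that for each relation $t$, either $t$ is regular or some weighting, which may depend on $t$, balances every relation in $D_t$. Then some accordant convex coordinate-wise embedding faithfully captures $\mathcal P$. All planar regions can be taken to be polygons.*

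To exclude a rule $w\subseteq t$, we again lay out $w$ along a path. A relation $r$ now receives a pair of points on this path whenever the subword between them entails $r$. Any unwanted pair that could affect the outcome is an extreme point, and can simply be deleted.

## 5. Related Work

Our overall plan is that of Charpenay & Schockaert (2026): one coordinate excludes long bodies, further coordinates exclude individual words, and the decoder is a convex hull. Their polygons also have a chain of vertices, a point on the diagonal, and a lower edge that makes long paths miss a witness point. The use of the $\omega(r)$-th power of a polygon for a balanced relation $r$ is theirs as well.

The difference lies in how relations are told apart. They give the relations of a word slightly perturbed copies of a whole polygon, and must then compute how the perturbations accumulate under composition. We give each relation only its own vertices. It then suffices to know that one path is unique.

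Representing a relation by the convex hull of facts placed at extreme points goes back at least to Gutiérrez-Basulto & Schockaert (2018), and a related approach to ontologies appears in Lacerda et al. (2024). These constructions are not coordinate-wise. Neither is that of Pavlovic et al. (2025), which captures bounded reasoning with closed path rules. Rule bases in which all relations are regular were first treated by Charpenay & Schockaert (2024). The spans in Appendix C are the entries of the usual parsing table for a context-free grammar (Younger, 1967).

## 6. Conclusions

The ability of convex coordinate-wise models to capture bounded reasoning follows from the uniqueness of a path in one explicit polygon. The same polygon handles balanced relations in accordant models, while regular relations need only strict concavity. The construction is meant as an existence proof, and we have not tried to minimize its dimension or to make it learnable.

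## A. A Polygon with a Unique Path

For $k\ge1$, define
$$a_i=(2^i-1)^2,\qquad e_i=(a_{i-1},a_i),\qquad p=2^{-k},\qquad K=\mathrm{CH}\{(p,p),e_1,\dots,e_k\}.$$
The polygon $K$ lies in the square $Q=[0,a_k]^2$. The points $e_i$ lie on the graph of
$$g(x)=(2\sqrt x+1)^2=4x+4\sqrt x+1,$$
which is strictly increasing and strictly concave on $[0,\infty)$. A *$K$-path* is a sequence $x_0,\dots,x_l$ with $(x_{i-1},x_i)\in K$ for $1\le i\le l$.

**Lemma A.1.** *The points $e_1,\dots,e_k$ are vertices of $K$, and $a_0,\dots,a_k$ is the only $K$-path from $0$ to $a_k$.*

*Proof.* The inequalities
$$y-p\ge4(x-p),\qquad y\le g(x)\tag{2}$$
hold at $(p,p)$ and at each $e_i$. They define a convex set, so they hold throughout $K$. Each $e_i$ lies on the graph of the strictly concave upper bound $g$, and is thus a vertex.

Let $0=x_0,\dots,x_l=a_k$ be a $K$-path. The only point of $K$ with first coordinate $0$ is $e_1$, so $x_1=1$. If $l>k$, the first inequality in (2) gives
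$$x_l-p\ \ge\ 4^{l-1}(1-p)\ \ge\ 4^k-2^k\ >\ (2^k-1)^2=a_k,$$
which is impossible. Hence $l\le k$.

The second inequality gives $x_i\le a_i$ by induction. Since $g$ is strictly increasing, if this bound is strict for one index, it is strict for all later ones. Thus $x_l=a_k$ forces $l=k$ and $x_i=a_i$ for all $i$. $\square$

## B. Proof of Proposition 3.1

Let $N$ bound the length of the words in all the sets $L^m_s$. We use a coordinate $0$, and one coordinate for each word $w=r_1\cdots r_k$ with $k\le N$. The encoder is
$$\eta_0(r)=\{(x,x/2)\mid 0\le x\le1\},\qquad \eta_w(r)=\mathrm{CH}\big(\{(p,p)\}\cup\{e_i\mid r_i=r\}\big),$$
where coordinate $w$ uses the notation of Appendix A with $k=|w|$. In every coordinate $c$, the decoder is
$$\eta'_c(s)=\mathrm{CH}\Big(\bigcup_{v\in L^m_s}\eta_c(v)\Big).$$
All these regions are polygons. The encoder regions share $(0,0)$ in coordinate $0$ and $(p,p)$ in coordinate $w$, so (1) applies. In particular, $v\subseteq s$ is captured whenever $v\in L^m_s$.

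Now let $w\notin L^m_s$ have length $k$. We show that the inclusion fails in some coordinate.

- Suppose $k>N$. The inequality $y\ge2^{-N}x$ holds on $\eta_0(v)$ for all $v\in L^m_s$, and hence on $\eta'_0(s)$. It fails at the point $(1,2^{-k})\in\eta_0(w)$.

- Suppose $k\le N$. Each $\eta_w(r)$ lies in $K$, and it contains the vertex $e_i$ iff $r=r_i$. By Lemma A.1, we thus have $(0,a_k)\in\eta_w(v)$ iff $v=w$. The convex set $Q\setminus\{(0,a_k)\}$ therefore contains $\eta_w(v)$ for all $v\in L^m_s$. It then contains $\eta'_w(s)$, but it does not contain $\eta_w(w)$.

By (1), the rule $w\subseteq s$ is not captured. $\square$

## C. Proof of Proposition 4.2

A *planar model* assigns to each relation $r$ a convex set $A(r)\subseteq\mathbb R^2$, such that these sets share a point on the diagonal and $A(v)\subseteq A(s)$ for every rule $v\subseteq s$ in $\mathcal P$. By induction on rewriting, this inclusion then holds for all $v\in L_s$. The model *refutes* $w\subseteq t$ if $A(w)\not\subseteq A(t)$.

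By (1), it suffices to find finitely many planar models which together refute all rules not entailed by $\mathcal P$, and to use them as coordinates.

### C.1. Long Bodies

Let $\ell(r)=\max\{|v|\mid v\in L_r\}$ and
$$A(r)=\{(x,y)\mid 0\le x\le1,\ 2^{-\ell(r)}x\le y\le x\}.$$
For a rule $s_1\cdots s_l\subseteq s$ in $\mathcal P$ we have $L_{s_1}\cdots L_{s_l}\subseteq L_s$, so $\ell(s_1)+\dots+\ell(s_l)\le\ell(s)$. These triangles, which share $(0,0)$, thus form a planar model. The point $(1,2^{-|w|})$ shows that it refutes $w\subseteq t$ whenever $|w|>\ell(t)$.

Only finitely many rules remain. Fix one of them, $w\subseteq t$, with $w=r_1\cdots r_d\notin L_t$. For $0\le i<j\le d$, call $(i,j)$ an *$r$-span* if $r_{i+1}\cdots r_j\in L_r$. Then:

- **(S1)** Each $(i-1,i)$ is an $r_i$-span, but $(0,d)$ is not a $t$-span.
- **(S2)** If $s_1\cdots s_l\subseteq s$ is in $\mathcal P$ and $(i_{q-1},i_q)$ is an $s_q$-span for $1\le q\le l$, then $(i_0,i_l)$ is an $s$-span.

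We also use the following fact.

- **(E)** If a convex set lies on or below the graph of a strictly concave function, its points on the graph are extreme. Deleting any of them leaves a convex set.

### C.2. Regular Heads

Suppose $t$ is regular. Let $n(r)$ be the maximum, over $v\in L_r$, of the number of positions in $v$ that hold a letter of $w$. As with $\ell$, we have $n(s_1)+\dots+n(s_l)\le n(s)$ for each rule $s_1\cdots s_l\subseteq s$ in $\mathcal P$. Every $r$-span satisfies $j-i\le n(r)$, and regularity gives $n(t)\le d$. Define
$$B(r)=\{(x,y)\in[0,\infty)^2\mid y-x<n(r)\}\ \cup\ \{r\text{-spans}\}\ \cup\ \{(\tfrac12,\tfrac12)\}.$$

*Rules.* Consider a rule $s_1\cdots s_l\subseteq s$ in $\mathcal P$ and steps $(x_{q-1},x_q)\in B(s_q)$. Each step satisfies $x_q-x_{q-1}\le n(s_q)$. If one of these inequalities is strict, then $x_l-x_0<n(s)$. Otherwise, as $\frac12$ is not an integer, either all steps equal $(\frac12,\frac12)$, or all are spans and (S2) applies. In every case $(x_0,x_l)\in B(s)$.

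*Refutation.* By (S1) and $n(t)\le d$, we have $(0,d)\in B(w)\setminus B(t)$.

*Convexity.* Put $A(r)=\{(x^2,y^2)\mid(x,y)\in B(r)\}$. Squaring is a bijection of $[0,\infty)$, so the two preceding properties carry over to $A$, and the sets $A(r)$ share $(\frac14,\frac14)$.

If $n(r)\ge1$, then $A(r)$ is the set $\{(x,y)\in[0,\infty)^2\mid y\le(\sqrt x+n(r))^2\}$ with some points of its strictly concave upper boundary deleted. It is convex by (E). If $n(r)=0$, there are no $r$-spans, and $A(r)$ is the convex set $\{(x,y)\mid 0\le y<x\}\cup\{(\frac14,\frac14)\}$. Hence $A$ is a planar model refuting $w\subseteq t$.

### C.3. Balanced Bodies

Suppose instead that $\omega$ balances every relation in $D_t$. By acyclicity and the definition of $D_t$, a rule of $\mathcal P$ with head in $D_t\cup\{t\}$ has all its body relations in $D_t$.

We use Appendix A with $k=\omega(w)$, and write $K^n$ for the $n$-fold composition of $K$. Put $b_0=0$ and $b_i=a_{\omega(r_1\cdots r_i)}$, so that $b_0<\dots<b_d=a_k$. Call $(b_i,b_j)$ an *$r$-point* if $(i,j)$ is an $r$-span. Define $A$ as follows:

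- For $r\in D_t$, obtain $A(r)$ from $K^{\omega(r)}$ by deleting each point $(a_h,a_{h+\omega(r)})$, with $0\le h\le k-\omega(r)$, that is not an $r$-point.
- Obtain $A(t)$ from $Q$ by deleting $(a_0,a_k)$.
- For all other $r$, let $A(r)=Q$.

*Convexity.* By (2), the convex set $K^n$ lies on or below the graph of the iterate $g^n(x)=(2^n\sqrt x+2^n-1)^2$. For $n\ge1$ this function is strictly concave, and it maps $a_h$ to $a_{h+n}$. So $A(r)$ is convex for $r\in D_t$, by (E). The other regions are the square, with or without one corner. All regions contain $(p,p)$.

*Refutation.* Each $A(r)$ contains all $r$-points. For $r\in D_t$, this is because balance gives each $r$-point the form $(a_h,a_{h+\omega(r)})$, which lies in $K^{\omega(r)}$. For $r=t$ it follows from (S1), and for other $r$ it is immediate. Hence $(b_{i-1},b_i)\in A(r_i)$ for all $i$, and $(a_0,a_k)\in A(w)\setminus A(t)$.

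*Rules.* Consider a rule $s_1\cdots s_l\subseteq s$ in $\mathcal P$ and steps $(x_{q-1},x_q)\in A(s_q)$. Suppose that $(x_0,x_l)\notin A(s)$. As all regions lie in $Q$, we must have $s\in D_t\cup\{t\}$, and hence $s_1,\dots,s_l\in D_t$.

Expand the $q$-th step into a $K$-path with $\omega(s_q)$ steps. This gives a $K$-path from $x_0$ to $x_l$, which has $\omega(s)$ steps if $s\in D_t$. Whether $s\in D_t$ or $s=t$, the pair $(x_0,x_l)$ must therefore be one of the deleted points, say $(a_h,a_{h'})$.

Extend this path backwards along $a_0,\dots,a_h$ and forwards along $a_{h'},\dots,a_k$. By Lemma A.1, the result is $a_0,\dots,a_k$. Each step $(x_{q-1},x_q)$ thus has the form $(a_u,a_{u+\omega(s_q)})$. As it was not deleted from $A(s_q)$, it is an $s_q$-point. Since the $b_i$ are distinct, (S2) shows that $(x_0,x_l)$ is an $s$-point. It then belongs to $A(s)$, a contradiction. Hence $A$ is a planar model refuting $w\subseteq t$.

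### C.4. Passing to Polygons

The models above give the required convex embedding. To obtain polygons, let $A$ be a model from C.2 or C.3, with common diagonal point $o$. Choose steps $(x_{i-1},x_i)\in A(r_i)$ with $(x_0,x_d)\notin A(t)$. Following the acyclic order on relations, define
$$\bar A(r)=\mathrm{CH}\Big(\{o\}\cup\{(x_{i-1},x_i)\mid r_i=r\}\cup\bigcup_{(v\subseteq r)\in\mathcal P}\bar A(v)\Big).$$
By induction, $\bar A(r)$ is a polygon contained in $A(r)$. By construction, $\bar A$ is a planar model with $(x_0,x_d)\in\bar A(w)$, so it still refutes $w\subseteq t$. $\square$
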